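# Markov Decision Processes with Multiple Inf, Sup and Risk-averse Long-run Average Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes (MDPs) with $k$ long-run average objectives. Their Pareto curve is known to be approximable in polynomial time for fixed $k$, provided that every objective is the lim inf of an expected average. We remove both restrictions on the objectives. Each may be a lim inf or a lim sup, and each may have its own level of exponential risk aversion, anywhere between the expectation and the worst case. We approximate the Pareto curve of every MDP $G$ within $\varepsilon$ in time $(1/\varepsilon)^{O(k)}\cdot\mathrm{poly}(|G|)$, which is optimal up to the constant in the exponent. For expectations we decide realizability exactly in polynomial time, for any mixture of lim inf and lim sup. This solves an open problem of Chatterjee (2007). For the original lim inf objectives, we show that every Pareto-optimal vector is attained with one deterministically updated bit of memory and $k-1$ randomizations. Neither number can be lowered.

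## 1 Introduction

A Markov decision process (MDP) describes a system in which a controller picks actions and chance picks the next state. A system that runs indefinitely is usually judged by the long-run averages of several rewards, such as throughput and energy saved. These conflict, and the available compromises form the *Pareto curve*. Three questions arise: which strategies are needed to reach the curve, how fast it can be approximated, and whether a given vector is *realizable*.

Chatterjee [6] posed these questions for the lim inf of expected averages. For general MDPs he presented an exponential-time approximation algorithm and an NP procedure for realizability. Both rest on the claim that memoryless strategies approximate every Pareto-optimal vector. Brázdil, Brožek, Chatterjee, Forejt and Kučera [4] refuted this claim and proved the best known form of the theorem:

- Two memory states suffice if the memory is updated at random, and finitely many suffice if it is updated deterministically.
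- Realizability is decidable in polynomial time.
- The curve can be approximated in polynomial time for a fixed number of objectives.

Two natural kinds of long-run average lie outside this theorem. The first is the lim sup, for which [6] leaves approximation and realizability open. The second is the risk-sensitive average of Howard and Matheson [15]. It replaces the expectation of the accumulated reward $R$ by $-\tau\ln\mathbb E[e^{-R/\tau}]$, where $\tau$ is a *risk tolerance*. The limit $\tau=\infty$ is the expectation, and $\tau=0$ is the worst case. We call an objective *neutral* if $\tau=\infty$ and *averse* otherwise. With averse objectives, the realizable vectors need not form a convex set, and values are not determined by long-run frequencies.

**Our results.**

1. For $k$ neutral lim inf objectives, every realizable vector is realized with one deterministically updated bit, which flips only once, and at most $k-1$ randomizations. Both bounds are optimal, and the strategy is computable in polynomial time (Theorem 1).
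2. Our main result allows each objective its own type (lim inf or lim sup) and its own tolerance in $[0,\infty]$, written in binary. We approximate the Pareto curve within additive error $\varepsilon$ in time $(1/\varepsilon)^{O(k)}\mathrm{poly}(|G|)$ (Theorem 3). The output may need $(1/\varepsilon)^{\Omega(k)}$ points. For neutral objectives we also achieve relative error, with a number of points independent of the MDP (Theorem 2).
3. For any mixture of neutral lim inf and lim sup objectives, realizability is decidable in polynomial time, even when $k$ is part of the input (Theorem 4). With Theorem 2, this settles both lim sup problems of [6].

The work closest to ours is [4], and our linear system extends the one used there, which goes back to Hordijk and Kallenberg [14]. Counting randomizations at a vertex is due to Ross [18], for unichain MDPs. The new step in Theorem 1 frees one action in each recurrent class, so that this action can trigger the memory. Serving lim sup objectives in turn is known for games [19] and for almost-sure constraints in MDPs [13]. Constraints on probabilities of long-run averages are treated in [7, 17].

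The tolerances $0$ and $\infty$ are combined in beyond worst-case synthesis [5, 9], from which we take the idea of falling back on a safe strategy. We know of no earlier approximation algorithm for several long-run objectives with $0<\tau<\infty$. Our approach reduces them to single objectives by averaging the rewards *and the tolerances* with the same weights. Additivity of tolerances is classical in risk sharing [20]. We show that the resulting necessary conditions are also sufficient, up to a small error. For this we combine the exponential change of measure of risk-sensitive control [12] with Blackwell's approachability argument [3]. Deleting states that fail a weighted test follows Chatterjee and Velner [8], and the test itself is of Collatz–Wielandt type, as in [2].

## 2 MDPs with Neutral and Averse Long-run Average Objectives

**MDPs and strategies.** An MDP $G=(S,A,p)$ has a finite state set $S$ and a finite non-empty action set $A(s)$ for each state $s$. Each *pair* $(s,a)$ with $a\in A(s)$ has a rational distribution $p(s,a)$ on $S$. We fix an initial state $s_0$.

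A *strategy* maps each history $s_0a_0\ldots s_t$ to a distribution on $A(s_t)$. It is *pure* if it never randomizes, and *memoryless* if it depends only on $s_t$. A strategy described with private coin tosses is equivalent to one of this form. We write $X_t$ and $\theta_t$ for the state and action at time $t$.

**End components.** An *end component* is a non-empty set $C$ of pairs such that all successors of its pairs are states of $C$, and the resulting graph is strongly connected. We use the following standard facts [10]. The maximal end components (MECs) have disjoint state sets and are computable in polynomial time. Let $\mathcal E_C$ be the event that all but finitely many pairs of the play lie in the MEC $C$. Under every strategy, almost surely exactly one $\mathcal E_C$ occurs.

**Objectives.** For a random variable $Y$ with finitely many values, the *certainty equivalent* is
$$\mathrm{CE}_\tau(Y)=-\tau\ln \mathbb E[e^{-Y/\tau}]\qquad(0<\tau<\infty).$$
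We set $\mathrm{CE}_\infty(Y)=\mathbb E[Y]$, and let $\mathrm{CE}_0(Y)$ be the least value of positive probability.

Objective $i\in\{1,\dots,k\}$ consists of a rational reward function $r_i$ from pairs to $[0,1]$, a tolerance $\tau_i\in\mathbb Q_{\ge0}\cup\{\infty\}$, and a type, *inf* or *sup*. Let $R_i(T)=\sum_{t<T}r_i(X_t,\theta_t)$. According to the type, the value of a strategy $\sigma$ is
$$\mathit{Val}_i^\sigma=\liminf_{T\to\infty}\frac{\mathrm{CE}_{\tau_i}(R_i(T))}{T}\qquad\text{or}\qquad \mathit{Val}_i^\sigma=\limsup_{T\to\infty}\frac{\mathrm{CE}_{\tau_i}(R_i(T))}{T}.$$
Other reward ranges reduce to $[0,1]$ by shifting the rewards and then scaling rewards and tolerances together. The size $|G|$ is the binary length of the whole input, objectives included.

Neutral objectives are exactly those of [6]. Strategies in [6] read only states, but they give the same neutral values. Indeed, the laws of the pairs $(X_t,\theta_t)$ can be reproduced by a strategy that depends only on the time and the current state [11].

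**Lemma 1.** *Certainty equivalents have the following properties. In (b)–(d) all tolerances are finite.*

- (a) $\mathrm{CE}_\tau(Y)$ *is nondecreasing in $Y$ and in $\tau$, and* $\mathrm{CE}_\tau(Y+c)=\mathrm{CE}_\tau(Y)+c$.
- (b) *If $\lambda_i\ge0$ and $\tau=\sum_i\lambda_i\tau_i$, then* $\mathrm{CE}_\tau(\sum_i\lambda_iY_i)\ge\sum_i\lambda_i\mathrm{CE}_{\tau_i}(Y_i)$.
- (c) *If $\Pr(\mathcal E)>0$, then* $\mathrm{CE}_\tau(Y\mid\mathcal E)\ge \mathrm{CE}_\tau(Y)+\tau\ln\Pr(\mathcal E)$.
- (d) *If $(Y_n)$ is adapted to $(\mathcal F_n)$ and $\mathrm{CE}_\tau(Y_n\mid\mathcal F_{n-1})\ge0$ for all $n$, then* $\mathrm{CE}_\tau(Y_1+\dots+Y_N)\ge0$.

*Proof.* Monotonicity in $\tau$ is the power mean inequality, and the rest of (a) is immediate. In (b), a term with $\lambda_i\tau_i=0$ satisfies $\lambda_iY_i\ge\lambda_i\mathrm{CE}_{\tau_i}(Y_i)$ almost surely. For the other terms, apply Hölder's inequality to $\prod_i(e^{-Y_i/\tau_i})^{\lambda_i\tau_i/\tau}$.

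Parts (c) and (d) are clear for $\tau=0$. For $\tau>0$, part (c) restates $\mathbb E[e^{-Y/\tau}\mid\mathcal E]\le\mathbb E[e^{-Y/\tau}]/\Pr(\mathcal E)$. Part (d) holds because $\exp(-\sum_{n\le N}Y_n/\tau)$ is a supermartingale. ∎

**Pareto optimality.** Vectors are compared coordinatewise, and a scalar added to a vector is added to every coordinate. A strategy $\sigma$ *realizes* $v$ if $\mathit{Val}^\sigma\ge v$. The maximal realizable vectors are *Pareto optimal*.

**Modes.** Let $J$ be the set of sup objectives, or $J=\{0\}$ if there are none. We call the elements of $J$ *modes*. The set $I_j$ of objectives *active* in mode $j$ consists of all inf objectives and, if $j\neq0$, of $j$ itself. If $\sigma$ realizes $v$, then for each mode $j$ there are times $T_n\to\infty$ with
$$\liminf_{n}\ \mathrm{CE}_{\tau_i}(R_i(T_n))/T_n\ \ge\ v_i\qquad(i\in I_j).\tag{1}$$
For $j\ne0$, take times along which the lim sup of objective $j$ is attained. For $j=0$, any times will do.

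## 3 One Deterministic Bit Suffices for Pareto Optimality

We first derive linear constraints that every realizable vector satisfies, for all kinds of objectives. We then turn their solutions into simple strategies for neutral inf objectives.

**Flows.** A *flow* consists of numbers $y_{sa}\ge0$ and $z_s\ge0$ with
$$\mathbf 1_{s=s_0}+\sum_{u,a}y_{ua}\,p(u,a)(s)=\sum_a y_{sa}+z_s\qquad(s\in S).\tag{i}$$
Summing over $s$ gives $\sum_s z_s=1$. If a strategy is stopped after finite expected time, its expected pair counts $y$ and its stopping distribution $z$ form a flow.

**Lemma 2.** *Let $(y,z)$ be a flow, and put $n_s=z_s+\sum_ay_{sa}$.*

1. *Suppose that at each state $s$ we play $a$ with probability $y_{sa}/n_s$ and stop with probability $z_s/n_s$. Then no state with $n_s=0$ is visited, and we stop at $s$ with probability $z_s$.*
2. *Let $s,t$ be states of an end component $D$. Any part of $z_s$ can be moved to $z_t$, preserving (i), by increasing $y$ only on pairs $(u,a)\in D$ with $u\ne t$.*

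*Proof.* 1. By (i) and induction on $T$, the expected number of visits to $s$ before time $T$ is at most $n_s$. So we stop almost surely, and we stop at $s$ with probability at most $z_s$. Equality follows from $\sum_sz_s=1$.

2. Starting from $s$, play uniformly in $D$ until $t$ is reached. Add the expected pair counts of this walk to $y$, multiplied by the mass to be moved. ∎

**The linear system.** For a vector $x$ indexed by pairs, $x_C$ is its restriction to $C$ and $|x|$ is the sum of its entries. The unknowns of the system $L(G,v)$ are a flow $(y,z)$ and a vector $x^j\ge0$ for each mode $j$. Both $z$ and the $x^j$ vanish outside the MECs. Write $z_C=\sum_{s\text{ in }C}z_s$. Besides (i), we require for all modes $j$, states $s$ and MECs $C$:
$$\begin{aligned}
&\text{(ii)}&&\textstyle\sum_{u,a}x^j_{ua}\,p(u,a)(s)=\sum_ax^j_{sa};\\
&\text{(iii)}&&|x^j_C|=z_C;\\
&\text{(iv)}&&r_i\cdot x^j\ge v_i&&\text{for neutral }i\in I_j;\\
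&\text{(v)}&&r_i\cdot x^j_C\ge v_i\,z_C&&\text{for averse }i\in I_j.
\end{aligned}$$
Thus neutral objectives may be traded off between MECs, while averse objectives must hold in each MEC that is used.

**Lemma 3.** *If $v$ is realizable, then $L(G,v)$ is feasible.*

*Proof.* Let $\sigma$ realize $v$. Follow $\sigma$ for $T$ steps, then play uniformly until the current state belongs to a MEC, and stop. This gives a flow, and its masses $z_C$ tend to $\Pr(\mathcal E_C)$ as $T\to\infty$. The vectors $(z_C)_C$ of flows that stop only in MECs form a projection of a polyhedron, which is closed. So some such flow has $z_C=\Pr(\mathcal E_C)$ for all $C$.

Let $F_T$ be the empirical distribution of the first $T$ pairs under $\sigma$. Fix a mode $j$ and times as in (1). Pass to a subsequence on which $\mathbb E[F_{T_n}]$ converges, and call the limit $x^j$. For $\mathbb E[F_T]$ the two sides of (ii) differ by at most $1/T$, so (ii) holds. Constraint (iv) follows from (1).

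On $\mathcal E_C$, the mass of $F_T$ outside $C$ tends to $0$. Hence $x^j$ vanishes outside the MECs, and $x^j_C=\lim_n\mathbb E[\mathbf 1_{\mathcal E_C}F_{T_n}]$. This gives (iii). Finally, let $i\in I_j$ be averse and $z_C>0$. Lemma 1(a,c) yields
$$\mathbb E[R_i(T_n)\mid\mathcal E_C]\ge\mathrm{CE}_{\tau_i}(R_i(T_n))+\tau_i\ln z_C .$$
Divide by $T_n$ and use (1) to obtain (v). For $z_C=0$, constraint (v) is trivial. ∎

**Switch strategies.** A *switch strategy* consists of memoryless strategies $\sigma_0,\sigma_1$ and a set $B$ of pairs. It follows $\sigma_0$ until a pair of $B$ has been played, and follows $\sigma_1$ from then on. Its memory is one bit, updated deterministically. Its *number of randomizations* is
$$\sum_{b\in\{0,1\}}\sum_{s\in S}\big(|\mathrm{Supp}(\sigma_b(s))|-1\big).$$

*Example 1.* Consider two neutral inf objectives. State $s_0$ has rewards $(1,0)$, and an absorbing state $t$ has rewards $(0,1)$. At $s_0$, action $a$ loops, while action $b$ leads to $t$ with probability $\eta>0$ and loops otherwise. The vector $(\frac12,\frac12)$ is realizable, but memoryless strategies obtain only $(1,0)$ and $(0,1)$. For $\eta=1$ this is the counterexample of [4].

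It matters that the memory may read actions, as it does in [4]. Suppose a deterministic memory with $M$ values reads only states. While the play stays at $s_0$, the memory enters a cycle within $M$ steps. So $t$ is reached with probability either $1$ or at most $M\eta$, and realizing $(\frac12,\frac12)$ needs $M\ge1/(2\eta)$. ∎

**Theorem 1.** *For $k$ neutral inf objectives, every realizable vector $v$ is realized by a switch strategy with at most $k-1$ randomizations. For rational $v$, such a strategy is computable in polynomial time. Neither the memory nor the number of randomizations can be reduced in general.*

*Proof.* There is only one mode. Take a solution $(y,z,x)$ of $L(G,v)$, which exists by Lemma 3. By (ii), $x$ is stationary for the memoryless strategy that plays in proportion to $x$. So its support splits into end components with disjoint state sets, which we call *classes*. For each class $D$, the vector $x_D$ satisfies (ii). We perform four steps.

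1. Using (iii) and Lemma 2(2), move $z$ inside the MECs so that each class $D$ carries mass $|x_D|$.
2. For each $D$, subtract from $y$ the largest multiple of $x_D$ that keeps $y\ge0$. This preserves (i). Now some pair $(s_D,a_D)\in D$ has $y_{s_Da_D}=0$. Let $B$ consist of one such pair for each class.
3. Using Lemma 2(2) inside $D$, move all the mass of $z$ in $D$ to $s_D$. This leaves $y$ equal to zero on $B$.
4. Consider the system $L'$ with nonnegative variables $y_{sa}$ for $(s,a)\notin B$, the variables $z_{s_D}$, and $x_{sa}$ for pairs in the classes. Its constraints are (i), (ii), $|x_D|=z_{s_D}$ for each class, and $r_i\cdot x\ge v_i$ for $i\ge2$. The current solution satisfies $L'$. Replace it by a vertex of $L'$ that maximizes $r_1\cdot x$.

The result again solves $L(G,v)$. If the support of $x$ has shrunk, we repeat the four steps with the new classes. The number of rounds is at most the number of pairs. Each round ends at a vertex of a system whose coefficients come from the input, so the procedure takes polynomial time.

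Consider the last round. Let $\sigma_0$ play in proportion to $y$, except that $a_D$ has weight $z_{s_D}$ at $s_D$. Let $\sigma_1$ play in proportion to $x$. Where all weights vanish, choose any single action.

By Lemma 2(1), the first pair of $B$ to be played is $(s_D,a_D)$ with probability $z_{s_D}=|x_D|$. The next state then lies in $D$. On $D$, the strategy $\sigma_1$ induces an irreducible chain with stationary pair distribution $x_D/|x_D|$. So the expected frequencies converge to $x$, and the switch strategy realizes $v$.

It remains to count. At a vertex of $L'$, the columns of the positive variables are linearly independent. We bound their rank. Let $S_0$ be the set of states with $n_s>0$, and let $S_1$ be the set of states of the classes.

- On these columns, the rows (i) for $s\notin S_0$ and the rows (ii) for $s\notin S_1$ vanish.
- The rows (ii) of a class sum to zero. This dependency compensates for the row $|x_D|=z_{s_D}$.
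- There are $k-1$ reward rows.

Hence at most $|S_0|+|S_1|+k-1$ variables are positive. They correspond exactly to the actions used by $\sigma_0$ on $S_0$ and by $\sigma_1$ on $S_1$. So there are at most $k-1$ randomizations.

Example 1 shows that the bit is needed. For the other bound, let $s_0$ have $k$ actions, the $i$-th leading to an absorbing state whose reward is the $i$-th unit vector. Realizing $(\frac1k,\dots,\frac1k)$ requires all $k$ actions at $s_0$. ∎

Under a switch strategy the averages converge almost surely. By Fatou's lemma, Theorem 1 therefore also holds for the expected pathwise lim inf used in [4].

## 4 Approximating the Pareto Curve

**Approximate curves.** Let $0<\varepsilon\le\frac12$, and assume without loss of generality that $1/\varepsilon$ is an integer. A finite set $P$ of realizable vectors is an *additive $\varepsilon$-Pareto curve* if every realizable $u$ satisfies $u\le w+\varepsilon$ for some $w\in P$. It is a *relative $\varepsilon$-Pareto curve* if the same holds with $u\le(1+\varepsilon)w$. The first notion is used in [4] and the second in [6, 16]. Since values lie in $[0,1]$, a relative curve is also an additive one.

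### 4.1 Neutral Objectives

Sup objectives can require infinite memory [6, Example 2]. We serve the modes in turn, following a fixed clock.

**The schedule.** Cut time into consecutive *blocks*, block $n$ having length $n^2$. Assign a mode $j(n)$ to each block. Let $\alpha_j(T)$ be the fraction of the first $T$ steps that lie in blocks of mode $j$. By cycling through the modes and keeping each for long enough, we ensure that $\limsup_T\alpha_j(T)=1$ for every $j$. Note that the block containing time $T$ has length $o(T)$.

The next lemma holds for all kinds of objectives.

**Lemma 4.** *Given a solution of $L(G,v)$, there is a strategy $\sigma^*$ with the following properties.*

1. $\Pr(\mathcal E_C)=z_C$ *for every MEC $C$.*
2. *Let $\phi_n$ be the empirical distribution of pairs in block $n$. If $z_C>0$, then $\phi_n-x_C^{j(n)}/z_C\to0$ almost surely on $\mathcal E_C$.*
3. $\mathit{Val}_i^{\sigma^*}\ge v_i$ *for every neutral objective $i$.*

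*Proof.* Follow the rule of Lemma 2(1). When it stops in a MEC $C$, stay in $C$ forever, as described next. This gives property 1.

Let $u_C$ be the stationary pair distribution of uniform play in $C$. For $m\ge1$, the vector
$$\xi=(1-\tfrac1m)\,x^j_C/z_C+\tfrac1m\,u_C$$
is positive on $C$ and satisfies (ii). So the memoryless strategy $\rho_{C,j,m}$ that plays in proportion to $\xi$ is irreducible on $C$ and has stationary pair distribution $\xi$.

In a finite irreducible chain, the empirical distribution over $L$ steps has mean square distance $O(1/L)$ from the stationary one. Hence, if $\rho_{C,j,m}$ is used in block $n$, then $\|\phi_n-\xi\|_1>1/m$ with probability at most $K_m/n^2$. Here $K_m$ can be chosen independently of $C$, $j$ and the starting state.

Choose $N_1<N_2<\cdots$ with $\sum_{n\ge N_m}K_m/n^2\le2^{-m}$. In a block $n$ that starts after the stop and satisfies $N_m\le n<N_{m+1}$, use $\rho_{C,j(n),m}$. In the remaining steps after the stop, play uniformly in $C$. The Borel–Cantelli lemma gives property 2.

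By properties 1 and 2 and bounded convergence,
$$\mathbb E[R_i(T)]/T=\sum_{j\in J}\alpha_j(T)\;r_i\cdot x^j+o(1).$$
If $i$ is a neutral inf objective, then $r_i\cdot x^j\ge v_i$ for all $j$. If $i$ is a neutral sup objective, then $r_i\cdot x^i\ge v_i$, and $\alpha_i(T)\to1$ along a subsequence. This proves property 3. ∎

**Corollary 1.** *If all objectives are neutral, then $v$ is realizable if and only if $L(G,v)$ is feasible.*

The general method of [16] would now give a curve with $(|G|/\varepsilon)^{O(k)}$ points. We remove $|G|$ from this bound. As with geometric coresets [1], we rescale before laying a grid. Our unit of scale is an approximate Nash bargaining point.

**Theorem 2.** *For $k$ neutral objectives of either type, a relative $\varepsilon$-Pareto curve with at most $(e(1+6/\varepsilon))^k$ points is computable in time $(O(1)/\varepsilon)^k\cdot\mathrm{poly}(|G|,\log\frac1\varepsilon)$.*

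*Proof.* Without (v), the system $L(G,v)$ is jointly linear in $v$ and the unknowns. So the nonnegative realizable vectors form a polytope $Q$, over which we can optimize by linear programming. Discard the coordinates that vanish on $Q$, and let $k$ count the others. If none remains, output $0$.

Let $b$ be the average of $k$ points of $Q$, the $i$-th of which maximizes coordinate $i$. Maximize $\sum_iu_i/b_i$ over $u\in Q$, taking a basic optimal solution. If the maximum exceeds $6k$, replace $b$ by $(1-\frac1{2k})b+\frac1{2k}u$ and repeat. Each replacement multiplies $\prod_ib_i$ by at least
$$\Big(1-\frac1{2k}\Big)^k\Big(1+\frac1{2k}\sum_i\frac{u_i}{b_i}\Big)\ge2 .$$
The product starts within a factor $k^k$ of its maximum on $Q$, so there are at most $k\log_2k$ replacements. At the end, $b\in Q$ and $\sum_iu_i/b_i\le6k$ for all $u\in Q$.

For every $n\in\mathbb N^k$ with $\sum_in_i\le6k/\varepsilon$, put $w_i=\varepsilon(n_i+1)b_i/(1+\varepsilon)$, and output $w$ if $w\in Q$. There are at most $\binom{6k/\varepsilon+k}{k}\le(e(1+6/\varepsilon))^k$ candidates.

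Given $u\in Q$, take $n_i=\lfloor u_i/(\varepsilon b_i)\rfloor$. Then $u\le(1+\varepsilon)w\le u+\varepsilon b$. Since $(u+\varepsilon b)/(1+\varepsilon)\in Q$, the vector $w$ is output. ∎

*Example 2.* Let $k=2n$, and take one state with actions $a_0,\dots,a_n$. For $1\le j\le n$, objective $j$ is neutral sup with reward $\mathbf 1_{a_j}$, and objective $n+j$ is neutral inf with reward $1-\mathbf 1_{a_j}$. These two values always sum to $1$.

Every vector $(u,1-u)$ with $u\in[0,1]^n$ is realizable: in Corollary 1, let $x^j$ put mass $u_j$ on $a_j$ and the rest on $a_0$. A realizable $w$ with $(u,1-u)\le w+\varepsilon$ satisfies $|u_j-w_j|\le\varepsilon$ for all $j\le n$. Comparing volumes, every additive $\varepsilon$-Pareto curve has at least $(2\varepsilon)^{-k/2}$ points. ∎

### 4.2 General Objectives

We now allow averse objectives. The following example shows why a single multi-objective linear program no longer suffices.

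*Example 3.* Take two inf objectives with tolerance $1$. Suppose first that $s_0$ offers a choice between two absorbing states, with rewards $(1,0)$ and $(0,1)$. Both vectors are realizable, but every proper mixture of the two choices has value $(0,0)$. So the realizable set is not convex.

Suppose next that there is one state with two actions carrying these rewards. Alternating the actions has value $\frac12$ in each coordinate. Tossing a fair coin has the same frequencies, but its value is $-\ln\frac{1+e^{-1}}2<\frac12$. ∎

We shall compute a set of states in which the averse objectives can be defended, and solve the linear system inside it. Fix $v\in[0,1]^k$ and $\delta>0$ with $1/\delta$ an integer.

**Weights.** Let $H_j$ be the set of averse objectives in $I_j$. For $\lambda\ge0$ supported on $H_j$, put
$$r_\lambda=\sum_{i\in H_j}\lambda_ir_i,\qquad R_\lambda=\sum_{i\in H_j}\lambda_iR_i,\qquad\tau_\lambda=\sum_{i\in H_j}\lambda_i\tau_i .$$
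Let $\Lambda_j$ be the set of such $\lambda$ whose entries are multiples of $\delta/k$ and sum to at most $1$. It contains $0$ and has at most $(e(1+1/\delta))^k$ elements.

Let $\ell$ be the least positive integer such that every positive transition probability is at least $2^{-\ell}$. Under a pure strategy, each possible history of $T$ steps then has probability at least $e^{-\ell T}$. Put $\hat\tau_\lambda=\max(\tau_\lambda,\delta/\ell)$. For $\lambda\in\Lambda_j$, choose rational numbers $\mu_\lambda(s,a)$ with
$$\exp\frac{\lambda\cdot v-2\delta-r_\lambda(s,a)}{\hat\tau_\lambda}\ \le\ \mu_\lambda(s,a)\ \le\ \exp\frac{\lambda\cdot v-\delta-r_\lambda(s,a)}{\hat\tau_\lambda}.\tag{2}$$
The two exponents have absolute value at most $3\ell/\delta$ and differ by $\delta/\hat\tau_\lambda$. So for rational $v$, these numbers are computable in time polynomial in the input length and $1/\delta$.

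**The test.** For $U\subseteq S$, let $A_U(s)$ be the set of actions at $s$ all of whose successors lie in $U$. If $A_U(s)\ne\emptyset$ for all $s\in U$, these actions define a sub-MDP $G|U$. The linear system $\mathrm{Test}(U,\lambda)$ asks for a probability vector $g$ on $U$ with
$$g(s)\le\mu_\lambda(s,a)\sum_tp(s,a)(t)\,g(t)\qquad(s\in U,\ a\in A_U(s)).$$
In the next lemma, the $O(1)$ terms do not depend on $T$.

**Lemma 5.** *Let $\lambda\in\Lambda_j$.*

1. *Suppose that $g$ solves $\mathrm{Test}(U,\lambda)$ and $g(s)>0$. Then every strategy that starts in $s$ and stays in $U$ satisfies*
$$\mathrm{CE}_{\tau_\lambda}(R_\lambda(T))\le(\lambda\cdot v-\delta)T+O(1).$$
2. *Suppose that $\mathrm{Test}(U,\lambda)$ is infeasible. Then $G|U$ is defined, and it has a pure memoryless strategy $f_\lambda$ that from every state satisfies*
$$\mathrm{CE}_{\tau_\lambda}(R_\lambda(T))\ge(\lambda\cdot v-3\delta)T-O(1).$$

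*Proof.* Write $\hat\tau=\hat\tau_\lambda$ and $M_T=\prod_{t<T}\mu_\lambda(X_t,\theta_t)$.

1. The process $M_T\,g(X_T)$ is a submartingale, and $g\le1$. With (2) this gives
$$g(s)\le\mathbb E[M_T]\le e^{(\lambda\cdot v-\delta)T/\hat\tau}\;\mathbb E[e^{-R_\lambda(T)/\hat\tau}].$$
Take logarithms and use $\mathrm{CE}_{\tau_\lambda}\le\mathrm{CE}_{\hat\tau}$.

2. If $A_U(s)$ were empty for some $s\in U$, the unit vector at $s$ would solve the test. So $G|U$ is defined. Put
$$\Phi(g)(s)=\min_{a\in A_U(s)}\mu_\lambda(s,a)\sum_tp(s,a)(t)\,g(t).$$
This map is monotone, continuous and positively homogeneous. The sequence $g_0=0$, $g_{n+1}=1+\Phi(g_n)$ is nondecreasing, so $g_n\le1+\Phi(g_n)$. If it were unbounded, a limit point of $g_n/|g_n|$ would solve the test. Hence it converges to some $g^*=1+\Phi(g^*)\ge1$.

Let $f_\lambda$ choose minimizing actions for $g^*$. Under $f_\lambda$, the process $M_T\,g^*(X_T)$ is a supermartingale, so $\mathbb E[M_T]\le\max_sg^*(s)$. By (2),
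$$\mathrm{CE}_{\hat\tau}(R_\lambda(T))\ge(\lambda\cdot v-2\delta)T-O(1).$$
If $\hat\tau=\tau_\lambda$, we are done. Otherwise $\hat\tau=\delta/\ell$. Lemma 1(c), applied to each possible history of $T$ steps, then shows that $R_\lambda(T)\ge\mathrm{CE}_{\hat\tau}(R_\lambda(T))-\delta T$ on all of them. The claim follows. ∎

**The safe set.** Start with $U=S$. As long as $\mathrm{Test}(U,\lambda)$ has a solution $g$ for some $\lambda\in\bigcup_j\Lambda_j$, delete the support of $g$ from $U$. Let $U_v$ be the final set. It is reached after at most $|S|$ deletions.

**Lemma 6.** *If $v$ is realizable, then $s_0\in U_v$ and $L(G|U_v,v)$ is feasible.*

*Proof.* Let $\sigma$ realize $v$. We show by induction that no state visited by $\sigma$ with positive probability is deleted. Suppose that all these states lie in $U$, and that $g$ solves $\mathrm{Test}(U,\lambda)$ with $\lambda\in\Lambda_j$. Let $h$ be a history of positive probability, ending in $s$.

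For the times of mode $j$ in (1), Lemma 1(b,c) gives
$$\liminf_n\ \mathrm{CE}_{\tau_\lambda}(R_\lambda(T_n)\mid h)/T_n\ \ge\ \lambda\cdot v .$$
The continuation of $\sigma$ after $h$ stays in $U$, and the reward collected along $h$ is a constant. So Lemma 5(1) forces $g(s)=0$.

Thus $\sigma$ is a strategy of $G|U_v$, and Lemma 3 applies to this MDP. ∎

The converse is the main step. The strategies $f_\lambda$ each serve one weighted objective, and we must combine them to serve all objectives at once. We add a multiple of a log-density to each reward. This turns a bound on a certainty equivalent into a bound on every history, to which approachability applies.

**Lemma 7.** *There is a constant $K$ with the following property. For each mode $j$, some pure strategy $\pi^j$ of $G|U_v$ satisfies, from every state of $U_v$,*
$$\mathrm{CE}_{\tau_i}(R_i(T))\ge(v_i-6\delta)T-K\qquad(i\in H_j,\ T\ge0).$$

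*Proof.* We may assume $H_j\neq\emptyset$. Let $\lambda$ be any probability vector on $H_j$, and round it down to $\lambda'\in\Lambda_j$. Then $\lambda'\cdot v\ge\lambda\cdot v-\delta$, $R_\lambda\ge R_{\lambda'}$ and $\tau_\lambda\ge\tau_{\lambda'}$. By Lemmas 1(a) and 5(2), the strategy $f_{\lambda'}$ satisfies
$$\mathrm{CE}_{\tau_\lambda}(R_\lambda(L))\ge(\lambda\cdot v-4\delta)L-K_0\tag{3}$$
for all $L$. Since $\Lambda_j$ is finite, $K_0$ can be chosen independently of $\lambda$ and the starting state. Fix $L\ge1$ with $\delta L\ge K_0+\max_{i\in H_j}\tau_i\ln2$.

*One round.* A round consists of $L$ steps of $f_{\lambda'}$ from the current state. Let $h$ be a possible history of the round, and write $R_i(h)$ for its reward. Put $Z(h)=1$ if $\tau_\lambda=0$, and otherwise
$$Z(h)=\frac12+\frac12\cdot\frac{e^{-R_\lambda(h)/\tau_\lambda}}{\mathbb E[e^{-R_\lambda(L)/\tau_\lambda}]}.$$
In both cases $\mathbb E[Z]=1$ and $\frac12\le Z(h)\le e^{\ell L}$. Moreover,
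$$R_\lambda(h)+\tau_\lambda\ln Z(h)\ge\mathrm{CE}_{\tau_\lambda}(R_\lambda(L))-\tau_\lambda\ln2 .\tag{4}$$
Define the *surplus* $w(h)\in\mathbb R^{H_j}$ by
$$w_i(h)=R_i(h)+\tau_i\ln Z(h)-(v_i-5\delta)L .$$
By (3), (4) and the choice of $L$, we have $\lambda\cdot w(h)\ge0$ for **every** possible $h$. Also $\|w(h)\|_2\le W$ for a constant $W$ independent of $\lambda$ and $h$.

*Many rounds.* Let $w^1,w^2,\dots$ be the surpluses of successive rounds, and let $Z_1,Z_2,\dots$ be their densities. Put $d_n=-(w^1+\dots+w^n)$, and let $d_n^+$ be its positive part. In round $n+1$, the strategy $\pi^j$ uses $\lambda=d_n^+/|d_n^+|$, or any fixed $\lambda$ if $d_n^+=0$. Then $d_n^+\cdot w^{n+1}\ge0$, so
$$\|d_{n+1}^+\|_2^2\le\|d_n^+-w^{n+1}\|_2^2\le\|d_n^+\|_2^2+W^2 .$$
Hence every coordinate of $d_n$ is at most $W\sqrt n$. This means that on every possible history,
$$R_i(nL)\ge(v_i-5\delta)nL-W\sqrt n-\tau_i\ln(Z_1\cdots Z_n).$$
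Each $Z_m$ has conditional mean $1$ given the earlier rounds. So $\mathbb E[Z_1\cdots Z_n]=1$, and therefore $\mathrm{CE}_{\tau_i}(-\tau_i\ln(Z_1\cdots Z_n))=0$. By Lemma 1(a),
$$\mathrm{CE}_{\tau_i}(R_i(nL))\ge(v_i-5\delta)nL-W\sqrt n .$$
Finally, $W\sqrt n\le\delta Ln+O(1)$, and an incomplete round changes only the constant. ∎

**Lemma 8.** *If $s_0\in U_v$ and $L(G|U_v,v)$ is feasible, then $v-6\delta$ is realizable.*

*Proof.* Let $\sigma^*$ be the strategy of Lemma 4 for $G|U_v$. Write $R_i^{(n)}$ for the reward of objective $i$ in block $n$. Call block $n$ *bad* if $R_i^{(n)}<(v_i-\delta)n^2$ for some $i\in H_{j(n)}$. By (v) and Lemma 4(2), almost surely only finitely many blocks are bad under $\sigma^*$. Choose $n_0$ so that, with probability at least $1-\delta$, no block $n\ge n_0$ is bad.

Let $\nu$ be the least index $n\ge n_0$ of a bad block, or $\infty$ if there is none. Our strategy $\sigma$ follows $\sigma^*$ through block $\nu$. In each later block $n$, it plays $\pi^{j(n)}$ afresh.

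*Neutral objectives.* The plays of $\sigma$ and $\sigma^*$ can be coupled to agree with probability at least $1-\delta$. So $\mathit{Val}^\sigma_i\ge v_i-\delta$ by Lemma 4(3).

*Averse objectives.* Fix an averse $i$. Put
$$Y_n=\begin{cases}R_i^{(n)}-(v_i-6\delta)n^2+K&\text{if }n>\nu\text{ and }i\in H_{j(n)},\\0&\text{otherwise.}\end{cases}$$
Whether $n>\nu$ is known when block $n$ starts. So Lemmas 7 and 1(d) give $\mathrm{CE}_{\tau_i}(Y_1+\dots+Y_N)\ge0$ for all $N$.

Let $N$ be the number of blocks completed by time $T$. Blocks $n$ with $n_0\le n<\nu$ are not bad. The blocks before $n_0$ have total length at most $n_0^3$, and block $\nu$ has length at most $N^2$ if it is completed. Since rewards are nonnegative, on every history
$$R_i(T)\ \ge\ (v_i-6\delta)\sum_{n\le N,\ i\in H_{j(n)}}n^2\ +\ \sum_{n\le N}Y_n\ -\ (n_0^3+N^2+KN).$$
The last term is $o(T)$, because $T\ge N^3/3$. By Lemma 1(a),
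$$\frac{\mathrm{CE}_{\tau_i}(R_i(T))}T\ \ge\ (v_i-6\delta)\sum_{j:\ i\in H_j}\alpha_j(T)-o(1).$$
For an inf objective, the sum equals $1$. For a sup objective, it equals $\alpha_i(T)$, which tends to $1$ along a subsequence. In both cases $\mathit{Val}_i^\sigma\ge v_i-6\delta$. ∎

**Theorem 3 (Main theorem).** *Let $G$ be an MDP with $k$ long-run average objectives, each of type inf or sup and each with its own tolerance in $\mathbb Q_{\ge0}\cup\{\infty\}$. An additive $\varepsilon$-Pareto curve is computable in time*
$$(O(1)/\varepsilon)^{2k}\cdot\mathrm{poly}(|G|,1/\varepsilon),$$
*where the degree of the polynomial does not depend on $k$. Some instances require $(2\varepsilon)^{-k/2}$ points.*

*Proof.* Put $\delta=\varepsilon/7$. Say that $v$ is *accepted* if $s_0\in U_v$ and $L(G|U_v,v)$ is feasible. For every accepted $v\in\{0,\delta,2\delta,\dots,1\}^k$, output $v-6\delta$.

The output vectors are realizable by Lemma 8. Given any strategy $\sigma$, round $\mathit{Val}^\sigma$ down to a grid point $v$. This point is accepted by Lemma 6, and $\mathit{Val}^\sigma\le(v-6\delta)+\varepsilon$.

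There are $(1+1/\delta)^k$ grid points. Each needs at most $(|S|+1)\,k\,(e(1+1/\delta))^k$ tests and one further linear program. All these programs have size polynomial in $|G|$ and $1/\delta$. The lower bound is Example 2. ∎

### 4.3 Realizability

The *realizability problem* asks whether a given rational vector $v\in[0,1]^k$ is realizable. Here we count $v$ as part of $|G|$.

**Theorem 4.**

1. *For neutral objectives of either type, realizability is decidable in time polynomial in $|G|$, for arbitrary $k$.*
2. *For arbitrary objectives, there is an algorithm that accepts if $v$ is realizable and rejects if $v-\varepsilon$ is not. It runs in time $(O(1)/\varepsilon)^k\cdot\mathrm{poly}(|G|,1/\varepsilon)$.*

*Proof.* Part 1 follows from Corollary 1, since $L(G,v)$ has at most $k$ modes and hence polynomial size. For part 2, put $\delta=\varepsilon/6$, run the acceptance test from the proof of Theorem 3, and apply Lemmas 6 and 8. ∎

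**Concluding remarks.** For a fixed number of objectives, polynomial-time approximation of the Pareto curve extends from expected lim inf averages to both types of limit and to every level of risk aversion. In the original setting, one deterministic bit and $k-1$ randomizations are exactly what Pareto optimality requires.

For averse objectives our results are approximate. The algorithm outputs value vectors, and the witnesses constructed in Lemma 8 use infinite memory. We leave three questions open: (a) whether exact realizability is decidable for averse objectives; (b) whether relative error can be achieved for them in the same running time; and (c) whether risk-seeking objectives can be added.
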